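# Auxiliary Variables versus Penalty Parameter in an Augmented Lagrangian Method for Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constraint $\|x\|_0\le s$ in $\mathbb R^n$ is often replaced by $x\circ y=0$, with $y$ in an $n$-dimensional polytope. We ask how far this dimension can be lowered if any compact convex set is allowed. Convergence of the safeguarded augmented Lagrangian method under CC-quasinormality survives down to dimension $s$, which is the minimum. The price is an error bound modulus, which governs the penalty parameter on projection problems with globally solved subproblems. The standard reformulation has the least possible modulus, $s+1$, and this value requires dimension at least $n-1$. If the modulus may be $\kappa\ge2$ times larger, the least dimension is $s(1+\ln(n/s)/\ln\kappa)$ up to a factor $s^{o(1)}$, uniformly in $n$ and $\kappa$. If $y\ge0$ is required and $\kappa>1$ is fixed, it is $\Theta(s\ln(2n/s))$.

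## 1 Introduction

A *cardinality-constrained optimization problem* (CC) allows at most $s$ of its $n$ variables to be nonzero. Burdakov, Kanzow and Schwartz [5] turned it into a smooth program by means of an auxiliary vector $y\in\mathbb R^n$ with $x\circ y=0$. Kanzow, Raharja and Schwartz [14] showed that an unmodified safeguarded *augmented Lagrangian method* (ALM) can be applied to this degenerate program. Its feasible limit points are stationary if they satisfy a condition called CC-quasinormality.

Later work obtained convergence under sequential constraint qualifications [15, 16], still with $n$ auxiliary variables. Other methods handle the cardinality constraint in a specialized subproblem solver [3, 12]. We are not aware of a result saying how many auxiliary variables the approach of [14] needs.

To study this question, we let $y$ range over any compact convex set $Y$ for which the reformulation is exact. The convergence theorem of [14] turns out to hold for every such set. The least possible dimension is $s$, but it is $\min\{2s,n-1\}$ if $y\ge0$ is imposed. Thus the sign constraint, which makes no difference to the theory in [14], matters here.

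A small dimension has a cost. We measure it by the best constant $\rho(Y)$ in the error bound $\operatorname{dist}(x,\{\|\cdot\|_0\le s\})^2\le\rho\,\|x\circ y\|^2$, with the scale of $Y$ normalized. On a suitable projection problem, the ALM with global subproblem solutions, zero initial multipliers and the usual update needs $k^2\alpha_k\ge\rho(Y)/4$ to halve this distance. Here $\alpha_k$ is the penalty parameter in iteration $k$.

We prove that $\rho(Y)\ge s+1$, and that equality essentially forces the standard reformulation. Our main result concerns the least dimension $d(\kappa)$ for which $\rho(Y)\le\kappa(s+1)$ is possible. For $\kappa\ge2$,

$$\frac{\Phi}{C\ln(2s)}\le d(\kappa)\le C\exp\big(3\sqrt{\ln s}\big)\,\Phi,\qquad \Phi:=s\Big(1+\frac{\ln(n/s)}{\ln\kappa}\Big).\tag{1.1}$$

Under the sign constraint, the lower bound improves to $\Phi/9$, and it is sharp up to a constant for every fixed $\kappa$.

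Several tools come from other areas. Nonnegative reformulations are closely related to neighborly polytopes [10], whose role in sparse recovery is described in [8]. The order $s\ln(n/s)$, together with packing lower bounds, is familiar from compressed sensing [7, 9]. It also occurs for embeddings that separate all $s$-subsets with a margin [1, 17]. Our construction for fixed $\kappa$ is an application of the Garnaev–Gluskin theorem [11].

Two further steps are needed. First, direct packing loses a factor $\ln s$ for our modulus. Under the sign constraint, we remove this loss by a minimax argument. Second, the classical constructions whose dimension does not grow with $n$ are far from (1.1). The moment curve has modulus $n^{\Theta(s)}$ for large $n$, and squares of generic linear forms need dimension of order $s^2$. We use polynomials in about $\sqrt{\ln s}$ variables, evaluated at random points. This gives, for instance, $\kappa\le n$ in dimension $s^{1+o(1)}$ for all $n$. Squaring polynomials is a standard source of neighborliness [10, 13], and our treatment of a short list of exceptional indices is borrowed from two-stage group testing [6].

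Section 2 introduces the reformulations and their modulus. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds and Section 6 the constructions. Section 7 lists what remains open.

*Notation:* We write $e$ for the vector of ones, $1_T$ for the indicator vector of $T\subseteq\{1,\dots,n\}$, and $y_T$ for the corresponding subvector of $y$. Furthermore, $x\circ y$ is the componentwise product, $a_+:=\max\{a,0\}$, and $I_\pm(x):=\{i\mid x_i\ne0\}$. Unmarked norms are Euclidean. The letter $C$ denotes absolute constants.

## 2 Preliminaries

Let $1\le s<n$, and let $f,g,h$ be continuously differentiable. We study

$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad\|x\|_0\le s.\tag{2.1}$$

The distance from $x$ to the set $\{\|\cdot\|_0\le s\}$ is denoted by $\Delta(x)$.

**Definition 2.1.** A compact convex set $Y\subseteq\mathbb R^n$ is *admissible* if

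- (a) no $y\in Y$ has more than $s$ zero components, and
- (b) for every $S$ with $|S|=s$, some $y^S\in Y\cap[-1,1]^n$ vanishes on $S$.

It is of *positive type* if all $y^S$ can be chosen in $[0,1]^n$.

Up to a scaling of $Y$, admissibility means exactly that $\|x\|_0\le s$ holds if and only if $x\circ y=0$ for some $y\in Y$. The box in (b) fixes the scale. This is necessary because multiplying $Y$ by a constant merely reweights the penalty on $x\circ y$. The set used in [14],

$$Y_0:=\{y\mid y\le e,\ n-e^Ty\le s\},$$

is admissible and of positive type, with $y^S=e-1_S$. If $Y$ is of positive type, then $Y\cap\mathbb R^n_+$ is again admissible.

The *modulus* $\rho(Y)$ is the smallest number such that

$$\Delta(x)^2\le\rho(Y)\,\|x\circ y\|^2\qquad\forall x\in\mathbb R^n,\ y\in Y.$$

By (b), we also have $\min_{y\in Y}\|x\circ y\|\le\Delta(x)$. Hence $\rho(Y)$ measures how well the penalty term represents $\Delta^2$. We set $\kappa(Y):=\rho(Y)/(s+1)$.

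**Lemma 2.2.** *Every admissible set satisfies*

$$\rho(Y)=\max\Big\{\frac{|T|-s}{\|y_T\|^2}\ \Big|\ y\in Y,\ |T|>s\Big\}.\tag{2.2}$$

*Moreover, $\rho(Y_0)=s+1$.*

*Proof.* The maximum exists by compactness and Definition 2.1(a). Taking $x=1_T$ gives "$\ge$". For the converse, let $T_t:=\{i\mid x_i^2>t\}$ and compare the integrands in

$$\|x\circ y\|^2=\int_0^\infty\|y_{T_t}\|^2\,dt,\qquad\Delta(x)^2=\int_0^\infty(|T_t|-s)_+\,dt.$$

If $y\in Y_0$ and $|T|>s$, then $\sum_{i\in T}y_i\ge|T|-s$. Consequently,

$$\|y_T\|^2\ge\frac{(|T|-s)^2}{|T|}\ge\frac{|T|-s}{s+1}.$$

Equality holds for $|T|=s+1$ and $y=e-\frac s{s+1}1_T$. ∎

We also need two notions from [5, 14].

**Definition 2.3.** Let $\hat x$ be feasible for (2.1). Call $(\lambda,\mu,\xi)$ *compatible* if $\lambda\ge0$, $\lambda_ig_i(\hat x)=0$ for all $i$, and $\xi_i=0$ for all $i\in I_\pm(\hat x)$.

- (a) The point $\hat x$ is *CC-M-stationary* if $\nabla f(\hat x)+\nabla g(\hat x)\lambda+\nabla h(\hat x)\mu+\xi=0$ for some compatible triple.
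- (b) It satisfies *CC-quasinormality* if no nonzero compatible triple with $\nabla g(\hat x)\lambda+\nabla h(\hat x)\mu+\xi=0$ admits a sequence $x^k\to\hat x$ along which $\lambda_ig_i(x^k)$, $\mu_ih_i(x^k)$ and $\xi_ix_i^k$ are positive whenever the respective multiplier is nonzero.

## 3 The Augmented Lagrangian Method

A *reformulation with $d$ auxiliary variables* is a program

$$\min_{x\in\mathbb R^n,\,z\in\mathbb R^d}f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad c(z)\le0,\quad x\circ y(z)=0.\tag{3.1}$$

Here $y(z)=Az+b$, the components of $c$ are convex and continuously differentiable, $Z:=\{z\mid c(z)\le0\}$ is compact, and $Y:=y(Z)$ is admissible. Every admissible set arises in this way with $d=\dim Y$, since $c$ can be a squared distance function.

For $\alpha>0$ and $\bar\Lambda=(\bar\lambda,\bar\mu,\bar\nu,\bar\gamma)$ with $\bar\lambda,\bar\nu\ge0$, put

$$\Lambda(x,z,\bar\Lambda;\alpha):=\big((\bar\lambda+\alpha g(x))_+,\ \bar\mu+\alpha h(x),\ (\bar\nu+\alpha c(z))_+,\ \bar\gamma+\alpha\,x\circ y(z)\big).$$

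The augmented Lagrangian of (3.1) is

$$L(x,z,\bar\Lambda;\alpha):=f(x)+\frac1{2\alpha}\|\Lambda(x,z,\bar\Lambda;\alpha)\|^2.$$

**Algorithm 3.1** (Safeguarded ALM [2]).

- (S₀) Fix $\alpha_1>0$, $\sigma>1$, $\tau\in(0,1)$, tolerances $\epsilon_k\downarrow0$, a norm $|\cdot|$, and a bounded box $\mathcal B$ of multipliers with $\bar\lambda,\bar\nu\ge0$. Choose $\bar\Lambda^1\in\mathcal B$ and set $k:=1$.
- (S₁) Find $(x^k,z^k)$ with $\|\nabla_{(x,z)}L(x^k,z^k,\bar\Lambda^k;\alpha_k)\|\le\epsilon_k$.
- (S₂) Set $\Lambda^k=(\lambda^k,\mu^k,\nu^k,\gamma^k):=\Lambda(x^k,z^k,\bar\Lambda^k;\alpha_k)$ and $R_k:=|\Lambda^k-\bar\Lambda^k|/\alpha_k$.
- (S₃) Keep $\alpha_{k+1}:=\alpha_k$ if $k=1$ or $R_k\le\tau R_{k-1}$. Otherwise let $\alpha_{k+1}:=\sigma\alpha_k$.
- (S₄) Choose $\bar\Lambda^{k+1}\in\mathcal B$, increase $k$, and return to (S₁).

With $y(z)=z$ and the linear description of $Y_0$, this is the method studied in [14].

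## 4 Convergence Analysis

We first extend [14, Proposition 4.1 and Theorem 4.3] to all reformulations (3.1). The case distinction and the use of quasinormality follow [14]. Convexity replaces the componentwise arguments used there for $Y_0$.

**Theorem 4.1.** *Apply Algorithm 3.1 to any reformulation (3.1). If a limit point $\hat x$ of $\{x^k\}$ is feasible for (2.1) and satisfies CC-quasinormality, then it is CC-M-stationary.*

*Proof.* We pass to subsequences without relabeling, starting with $x^k\to\hat x$. Choose $z^*\in Z$ with $\hat x\circ y(z^*)=0$. The function

$$\phi_k(z):=\tfrac12\|(c(z)+\bar\nu^k/\alpha_k)_+\|^2+\tfrac12\|x^k\circ y(z)+\bar\gamma^k/\alpha_k\|^2$$

is convex, and $\|\nabla\phi_k(z^k)\|\le\epsilon_k/\alpha_1$. Therefore

$$\tfrac12\|c(z^k)_+\|^2\le\phi_k(z^k)\le\phi_k(z^*)+\epsilon_k\|z^k-z^*\|/\alpha_1.\tag{4.1}$$

The values $\phi_k(z^*)$ are bounded. The convex function $\|c(\cdot)_+\|$ has a nonempty bounded zero set, so it grows at least linearly. Hence $\{z^k\}$ is bounded, and we may assume $z^k\to\hat z$.

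Put $y^k:=y(z^k)$, $\hat y:=y(\hat z)$ and $\xi^k:=\gamma^k\circ y^k$. Step (S₁) gives

$$\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k+\xi^k\to0,\tag{4.2}$$

$$\nabla c(z^k)\nu^k+A^T(\gamma^k\circ x^k)\to0.\tag{4.3}$$

*Case 1: $\{\alpha_k\}$ is bounded.* Then $R_k\to0$ and $\{\Lambda^k\}$ is bounded. From $R_k\to0$, we get $\hat x\circ\hat y=0$, and also $\lambda_i^k=0$ for large $k$ whenever $g_i(\hat x)<0$. In particular, $\xi_i^k\to0$ for $i\in I_\pm(\hat x)$. Taking limits in (4.2) proves the claim.

*Case 2: $\alpha_k\to\infty$.* Now $\phi_k(z^*)\to0$, so (4.1) yields $c(\hat z)\le0$ and $\hat x\circ\hat y=0$. Again $\lambda_i^k=0$ for large $k$ if $g_i(\hat x)<0$. By convexity,

$$\nu_j^k\nabla c_j(z^k)^T(z^k-\hat z)\ge\nu_j^kc_j(z^k)\ge-\frac{(\bar\nu_j^k)^2}{4\alpha_k}.$$

Multiplying (4.3) by $z^k-\hat z$ thus gives

$$\sum_i\gamma_i^kx_i^k(y_i^k-\hat y_i)\le o(1).$$

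Let $M_k:=1+\|(\lambda^k,\mu^k,\xi^k)\|$. If $\hat y_i\ne0$, the $i$th summand equals $\xi_i^kx_i^k(y_i^k-\hat y_i)/y_i^k=o(M_k)$. If $\hat y_i=0$, it equals $\alpha_k(x_i^ky_i^k)^2+o(1)$. Hence $\alpha_k(x_i^ky_i^k)^2=o(M_k)$ whenever $\hat y_i=0$. It follows that

$$\xi_i^k=\alpha_k(x_i^ky_i^k)^2/x_i^k+\bar\gamma_i^ky_i^k=o(M_k)\qquad\forall i\in I_\pm(\hat x).\tag{4.4}$$

Suppose $M_k\to\infty$ on a subsequence. We may then assume that $(\lambda^k,\mu^k,\xi^k)/M_k$ converges to a nonzero triple. By (4.2) and (4.4), this triple is compatible and satisfies the equation in Definition 2.3(b). The numbers $\lambda_i^k$, $\mu_i^k$, $\xi_i^k$ differ by bounded amounts from

$$\alpha_kg_i(x^k)_+,\qquad\alpha_kh_i(x^k),\qquad\alpha_kx_i^k(y_i^k)^2.$$

So the sign conditions in Definition 2.3(b) hold for large $k$, a contradiction. Thus $\{M_k\}$ is bounded, and (4.2) and (4.4) give CC-M-stationarity. ∎

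Theorem 4.1 does not distinguish between reformulations. The penalty parameter does, as the next result shows. Its assumption on the multipliers covers the quadratic penalty method and the usual projection of $\Lambda^k$ onto a box containing the origin, however large.

**Proposition 4.2.** *For every admissible $Y$ there is $a\in\{0,1\}^n$ with $\Delta(a)\ge1$ and the following property. Apply Algorithm 3.1 to (3.1) with $f(x)=\frac12\|x-a\|^2$ and without $g,h$. Suppose that $\bar\Lambda^1=0$, that $\|\bar\Lambda^{k+1}\|\le\|\Lambda^k\|$ for all $k$, and that the subproblems are minimized globally. Then*

$$\Delta(x^k)\ge\Big(1-k\sqrt{\alpha_k/\rho(Y)}\Big)\Delta(a)\qquad\forall k.$$

*Proof.* Let $T$ and $y(z^*)$, with $z^*\in Z$, attain the maximum in (2.2). Put $a:=1_T$ and

$$\eta:=\|a\circ y(z^*)\|=\Delta(a)/\sqrt{\rho(Y)}.$$

Comparing the values of $L$ at $(x^k,z^k)$ and $(a,z^*)$ gives

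$$\alpha_k\|x^k-a\|^2+\|\Lambda^k\|^2\le(\|\bar\Lambda^k\|+\alpha_k\eta)^2.$$

Since $\{\alpha_k\}$ is nondecreasing, induction yields $\|\bar\Lambda^k\|+\alpha_k\eta\le k\alpha_k\eta$. Hence $\|x^k-a\|\le k\sqrt{\alpha_k}\,\eta$. The claim follows because $\Delta$ is 1-Lipschitz. ∎

Conversely, let $a$ be arbitrary and minimize the first subproblem over $\mathbb R^n\times Z$ with $\bar\Lambda^1=0$. Comparison with a nearest sparse vector gives $\alpha_1\|x^1\circ y(z^1)\|^2\le\Delta(a)^2$. In this variant, $\alpha_1=4\rho(Y)$ therefore suffices to halve the distance.

## 5 Lower Bounds

We begin with the dimension alone. Part (b) below adapts the classical argument for neighborly polytopes [10].

**Proposition 5.1.** *The least dimension of an admissible set is*

- *(a) $s$ in general,*
- *(b) $\min\{2s,n-1\}$ among sets of positive type.*

*Proof.* (a) Let $|T|=s+1$. Restricted to $T$, the vectors $y^{T\setminus\{i\}}$, $i\in T$, are nonzero multiples of distinct unit vectors. Hence $\dim Y\ge s$.

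For equality, take all vectors $(P(j/n))_{j=1}^n\in[-1,1]^n$, where $P$ is a monic polynomial of degree $s$. The vector $y^S$ comes from $P_S(t):=\prod_{i\in S}(t-i/n)$.

(b) The convex hulls of the vectors $(P_S(j/n)^2)_j$ and of the vectors $e-1_S$ are admissible. Their dimensions are at most $2s$ and $n-1$, respectively.

Suppose that $Y$ is of positive type and $\dim Y+2\le\min\{2s+1,n\}$. The linear span of $Y$ has dimension at most $\dim Y+1$. Hence some $w\ne0$ with at most $2s+1$ nonzero components is orthogonal to $Y$. After a possible change of sign, $w$ has at most $s$ negative components and some component $w_j>0$. Choose an $s$-set $S$ that contains the negative positions but not $j$. Then $w^Ty^S\ge w_jy_j^S>0$, a contradiction. ∎

The set in (a) has $\rho(Y)\ge(n/s)^{2s}$, as one sees from $S=\{1,\dots,s\}$ and $T=S\cup\{s+1\}$. For general bounds on the modulus, we use the following consequence of convexity.

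**Lemma 5.2.** *Let $Y$ be admissible and $|T|=s+1$. For every choice of the vectors $y^S$,*

$$\sum_{i\in T}\big(y_i^{T\setminus\{i\}}\big)^{-2}\le\rho(Y).$$

*Proof.* Denote the summands by $w_i$ and their sum by $W$. The vector $y:=\sum_{i\in T}(w_i/W)\,y^{T\setminus\{i\}}$ belongs to $Y$. It satisfies $y_i^2=w_i/W^2$ for $i\in T$. Thus $\|y_T\|^2=1/W$, and (2.2) applies. ∎

**Theorem 5.3.** *Every admissible set satisfies $\rho(Y)\ge s+1$. If equality holds, then, after changing the signs of some coordinates, $Y$ contains $e-1_S$ for every $s$-set $S$. In that case, $\dim Y\ge n-1$.*

*Proof.* Every summand in Lemma 5.2 is at least 1, which proves the inequality. Suppose equality holds. Then any vector in $Y\cap[-1,1]^n$ with $s$ zeros has all its other components equal to $\pm1$.

Fix $j$. Let $S,S'$ be $s$-sets that avoid $j$ and have $s-1$ common elements. If $y_j^S=-y_j^{S'}$, then $\frac12(y^S+y^{S'})$ vanishes on $(S\cap S')\cup\{j\}$ and has a component of absolute value $\frac12$. This is impossible.

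Any two $s$-sets avoiding $j$ are connected by such exchanges. So $y_j^S$ is the same for all $S\not\ni j$, and we may take it to be 1. Finally, the vectors $e-1_S$ affinely span a hyperplane. ∎

Lemma 5.2 bounds an individual nonzero component of $y^S$ from below only by $\rho(Y)^{-1/2}$. For sets of positive type, we can gain a factor of order $\sqrt s$ on all but $2s$ components if we prescribe only half as many zeros.

**Lemma 5.4.** *Let $Y$ be of positive type, $r:=\lceil s/2\rceil$ and $\delta:=(2\kappa(Y))^{-1/2}$. For every $r$-set $I$, there is $v^I\in Y\cap[0,1]^n$ that vanishes on $I$ and has at most $2s$ components less than or equal to $\delta/2$.*

*Proof.* Choose all $y^S$ in $[0,1]^n$. Let $J$ be the complement of $I$ and put $t:=s-r$, so that $t+1\ge(s+1)/2$. For $Q\subseteq J$ with $|Q|=t+1$, Lemma 5.2 and the convexity of $u\mapsto u^{-2}$ give

$$\frac1{t+1}\sum_{j\in Q}y_j^{(I\cup Q)\setminus\{j\}}\ge\sqrt{\frac{t+1}{\rho(Y)}}\ge\delta.$$

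Let $u\in(0,1]^J$ and write $u^R:=\prod_{j\in R}u_j$. Summing over subsets of $J$, we obtain

$$\sum_{|R|=t}u^R\sum_{j\in J\setminus R}u_j\big(y_j^{I\cup R}-\delta\big)=\sum_{|Q|=t+1}u^Q\sum_{j\in Q}\big(y_j^{(I\cup Q)\setminus\{j\}}-\delta\big)\ge0.$$

So the inner sum on the left is nonnegative for some $R$. Adding the terms with $j\in R$ shows that

$$\max_{|R|=t}\ \sum_{j\in J}u_j\big(y_j^{I\cup R}-\delta\big)\ge-t\delta.$$

By continuity, this holds for all $u\in[0,1]^J$.

The minimax theorem now provides one convex combination $v^I$ of the vectors $y^{I\cup R}$ such that $\sum_{j\in J}u_j(v_j^I-\delta)\ge-t\delta$ for all $u\in[0,1]^J$. Equivalently,

$$\sum_{j\in J}(\delta-v_j^I)_+\le t\delta.$$

At most $2t$ indices $j\in J$ can therefore satisfy $v_j^I\le\delta/2$. Since $r+2t\le2s$, the claim follows. ∎

**Theorem 5.5.** *Let $Y$ be admissible with $\dim Y\le d$.*

- *(a) We have $\rho(Y)\ge\frac1{25}\binom ns^{2/d}$.*
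- *(b) If $Y$ is of positive type, then $\rho(Y)\ge\frac{s+1}{45}\big(\frac n{2s}\big)^{s/d}$.*

*Proof.* We use the standard volume bound. In a normed space of dimension at most $d$, a set of diameter at most $D$ with pairwise distances at least $\varepsilon$ has at most $(1+2D/\varepsilon)^d$ elements. All distances in this proof refer to the maximum norm.

(a) By (2.2), $|y_j^S|\ge\rho(Y)^{-1/2}$ for $j\notin S$. Thus the vectors $y^S$ have pairwise distances between $\rho(Y)^{-1/2}$ and 2. Hence

$$\binom ns\le\big(1+4\sqrt{\rho(Y)}\big)^d\le(25\rho(Y))^{d/2}.$$

(b) By Theorem 5.3, $\kappa(Y)\ge1$, and we may assume $n\ge2s$. Among the vectors $v^I$ from Lemma 5.4, select a maximal family with pairwise distances at least $\delta/2$. Its size is at most

$$(1+4/\delta)^d\le(45\kappa(Y))^{d/2}.$$

Every $v^I$ is within $\delta/2$ of a selected vector $v$, and then $I\subseteq\{j\mid v_j\le\delta/2\}$. Each selected vector thus accounts for at most $\binom{2s}r$ sets $I$. Consequently,

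$$(45\kappa(Y))^{d/2}\ge\binom nr\Big/\binom{2s}r\ge\Big(\frac n{2s}\Big)^{s/2}.\qquad∎$$

Together with Proposition 4.2, this gives a lower bound for the algorithm.

**Corollary 5.6.** *In the situation of Proposition 4.2, with $d$ auxiliary variables, $\Delta(x^k)\le\Delta(a)/2$ requires*

$$k^2\alpha_k\ge\frac1{100}\binom ns^{2/d}.$$

*If $Y$ is of positive type, it also requires $k^2\alpha_k\ge\frac{s+1}{180}\big(\frac n{2s}\big)^{s/d}$.*

## 6 Reformulations with Few Auxiliary Variables

Call a subspace $V\subseteq\mathbb R^n$ *$\beta$-exposing* if, for every $s$-set $S$, it contains a vector that vanishes on $S$ and has all other components in $[1/\beta,1]$. Such a subspace yields a reformulation with the same number of constraints as in [14].

**Lemma 6.1.** *Let $V$ be $\beta$-exposing and $q>1$. Then*

$$Y:=\Big\{y\in V\ \Big|\ y\le e,\ \sum_{i=1}^n(1-\beta y_i)_+^q\le s\Big\}\tag{6.1}$$

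*is admissible and of positive type, and $\kappa(Y)\le(q\beta)^2$.*

*Proof.* The constraints are convex and continuously differentiable. The set $Y$ is compact and contains the exposing vectors.

For $y\in Y$, put $\tilde y:=\min\{e,q\beta y\}$. Since $(1-qt)_+\le(1-t)_+^q$ for all real $t$, we have $\tilde y\in Y_0$. The vectors $y$ and $\tilde y$ have the same zeros, so Definition 2.1(a) holds. Moreover, $|\tilde y_i|\le q\beta|y_i|$. Lemma 2.2 then gives

$$\Delta(x)^2\le(s+1)\|x\circ\tilde y\|^2\le(s+1)(q\beta)^2\|x\circ y\|^2.\qquad∎$$

Our first construction shows that the requirement $\dim Y\ge n-1$ from Theorem 5.3 disappears, for large $n/s$, once any fixed loss in the modulus is accepted.

**Theorem 6.2.** *For every $\varepsilon\in(0,1]$, there is an admissible set of positive type with*

$$\kappa(Y)\le1+\varepsilon,\qquad\dim Y\le C\varepsilon^{-2}s\ln(2n/s).$$

*Proof.* We use the following theorem from [11]; see also [9, Chapter 10]. There is $C_0\ge1$ such that, for $1\le r\le n$, some subspace $W\subseteq\mathbb R^n$ of codimension at most $r$ satisfies

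$$\|v\|\le C_0\sqrt{\ln(2n/r)/r}\ \|v\|_1\qquad\forall v\in W.$$

Let $\eta:=\varepsilon/12$ and $r:=\lceil C_0^2\eta^{-2}s\ln(2n/s)\rceil$. If $r>n$, take $W:=\{0\}$. For $|S|=s$ and $v\in W$, we obtain $\|v_S\|_1\le\sqrt s\,\|v\|\le\eta\|v\|_1$. Thus

$$\|v_S\|_1\le\eta'\|v_{S^c}\|_1,\qquad\eta':=\eta/(1-\eta).$$

The functional $v_{S^c}\mapsto-\sum_{i\in S}v_i$ is therefore well defined on $\{v_{S^c}\mid v\in W\}$. Its norm with respect to $\|\cdot\|_1$ is at most $\eta'$. By the Hahn–Banach theorem, there is $w\in W^\perp$ with $w_i=1$ on $S$ and $|w_j|\le\eta'$ elsewhere.

The vector $(e-w)/(1+\eta')$ vanishes on $S$ and has its other components in $[1-2\eta,1]$. Hence $W^\perp+\mathbb Re$ is $(1-2\eta)^{-1}$-exposing. Lemma 6.1 with $q:=1+\eta$ gives $\kappa(Y)\le(1+0.3\varepsilon)^2\le1+\varepsilon$. ∎

The second construction has a dimension that need not grow with $n$.

**Theorem 6.3.** *For all integers $\ell,N\ge1$, there is an admissible set of positive type with*

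$$\dim Y\le2\cdot4^\ell Ns,\qquad\ln\kappa(Y)\le\ell s^{1/\ell}\Big(8\ln(16\ell)+\frac{18\ln n}N\Big).$$

*Proof.* We first find nonnegative vectors that vanish on $S$ and are too small in at most $s$ further positions. A second subspace then corrects those positions.

Let $D\ge1$ be the least integer with $\binom{D+\ell}\ell>s$, and put $H:=\ell s^{1/\ell}$. From $(D/\ell)^\ell\le\binom{D-1+\ell}\ell\le s$, we get $D\le H$ and

$$\binom{2D+\ell}\ell\le2^\ell\binom{D+\ell}\ell\le2^\ell(\ell+1)s\le4^\ell s.\tag{6.2}$$

*Step 1: Nonnegative vectors.* We use the Remez-type inequality of Brudnyi and Ganzburg [4]. If $P$ is a polynomial of total degree at most $D$ and $E\subseteq[0,1]^\ell$ has positive measure, then

$$\max_{[0,1]^\ell}|P|\le\Big(\frac{4\ell}{\operatorname{vol}E}\Big)^D\sup_E|P|.\tag{6.3}$$

Draw independent uniform points $t_{j,r}\in[0,1]^\ell$ for $1\le j\le n$ and $1\le r\le N$. Let $V_1$ consist of the vectors

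$$\Big(\sum_{r=1}^NQ_r(t_{j,r})\Big)_{j=1}^n,\qquad\deg Q_r\le2D.$$

By (6.2), $\dim V_1\le4^\ell Ns$.

The polynomials of degree at most $D$ form a space of dimension greater than $s$. For each $s$-set $S$ and each $r$, we can therefore choose such a polynomial $P_{S,r}$ with

$$P_{S,r}(t_{i,r})=0\quad(i\in S),\qquad\max_{[0,1]^\ell}|P_{S,r}|=1.$$

We let it depend measurably on the points $t_{i,r}$, $i\in S$, alone. Gaussian elimination with a fixed pivot rule, followed by normalization, achieves this. Put

$$\theta:=\tfrac14n^{-4/N},\qquad\delta:=\Big(\frac\theta{4\ell}\Big)^{2D}=(16\ell)^{-2D}n^{-8D/N}.$$

By (6.3), the subset of the cube on which $P_{S,r}^2\le\delta$ has measure at most $\theta$.

Call $j\notin S$ *exceptional for $S$* if $P_{S,r}(t_{j,r})^2\le\delta$ for at least $N/2$ values of $r$. Conditionally on the points with indices in $S$, these events are independent for different $j$. Each has probability at most $2^N\theta^{N/2}=n^{-2}$. Hence the probability that some $S$ has more than $s$ exceptional indices is at most

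$$n^s\,n^{s+1}\,n^{-2(s+1)}<1.$$

Fix points for which this does not happen. For each $S$, define $w\in V_1$ by

$$w_j:=\frac1N\sum_{r=1}^NP_{S,r}(t_{j,r})^2.$$

Then $w\in[0,1]^n$ vanishes on $S$. It satisfies $w_j\ge\delta/2$ outside $S\cup B$, where $B$ is the set of exceptional indices and $|B|\le s$.

*Step 2: Interpolation.* Draw $a_1,\dots,a_n$ independently and uniformly from the unit ball of $\mathbb R^{2s(N+1)}$. Put $\varepsilon:=\frac12n^{-1/N}$.

The points of this ball within distance $\varepsilon$ of a given $2s$-dimensional subspace lie in the product of a unit ball of dimension $2s$ and an $\varepsilon$-ball of dimension $2sN$. A product of two unit balls lies in the ball of radius $\sqrt2$. So these points have relative volume at most

$$2^{s(N+1)}\varepsilon^{2sN}\le(2\varepsilon)^{2sN}=n^{-2s}.$$

There are $n(n-1)^{2s-1}<n^{2s}$ ways to choose an index and a list of $2s-1$ other indices, with repetitions allowed in the list. We can therefore fix the vectors so that each $a_i$ has distance at least $\varepsilon$ from the span of any $2s-1$ or fewer of the others.

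Let $V_2$ be the space of all vectors $(a_j^Tu)_{j=1}^n$. Then $\dim V_2\le4Ns$. For $i\in B$, there is $u_i$ with $\|u_i\|\le1/\varepsilon$, $a_i^Tu_i=1$, and $a_j^Tu_i=0$ for all other $j\in S\cup B$. Taking $u:=\sum_{i\in B}u_i$ yields $v\in V_2$ with

$$v_i=0\ \ (i\in S),\qquad v_i=1\ \ (i\in B),\qquad\|v\|_\infty\le M:=2sn^{1/N}.$$

*Step 3: Combination.* Consider

$$y:=\frac12\Big(w+\frac\delta{4M}v\Big)\in V_1+V_2.$$

This vector vanishes on $S$ and satisfies $y\le e$. Its components are at least $\delta/(8M)$ on $B$, because $w\ge0$. Outside $S\cup B$, they are at least $\delta/8$. Thus $V_1+V_2$ has dimension at most $2\cdot4^\ell Ns$ and is $\beta$-exposing with

$$\beta=\frac{8M}\delta=16s\,(16\ell)^{2D}\,n^{(8D+1)/N}.$$

Since $H\ge\max\{1,D,\ln s\}$, we have $\ln(32s)\le2H\ln16$. It follows that

$$\ln(2\beta)\le4H\ln(16\ell)+\frac{9H\ln n}N.$$

Lemma 6.1 with $q=2$ completes the proof. ∎

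For fixed $\ell$ and $N=1$, this gives $O(s)$ auxiliary variables with $\kappa(Y)=n^{O(s^{1/\ell})}$. Letting $\ell$ grow slowly with $s$ leads to our main result.

**Theorem 6.4.** *Let $d(\kappa)$ be the least dimension of an admissible set with $\rho(Y)\le\kappa(s+1)$. Let $d_+(\kappa)$ be the corresponding minimum over sets of positive type, or equivalently over admissible subsets of $\mathbb R^n_+$. Define $\Phi$ as in (1.1). For all $1\le s<n$ and $\kappa\ge2$,*

$$\frac\Phi{C\ln(2s)}\le d(\kappa)\le d_+(\kappa),\qquad\frac\Phi9\le d_+(\kappa)\le C\exp\big(3\sqrt{\ln s}\big)\,\Phi.$$

*Moreover, $d_+(\kappa)=\Theta(s\ln(2n/s))$ for every fixed $\kappa>1$, with constants depending only on $\kappa$.*

*Proof.* Proposition 5.1 gives $d(\kappa)\ge s$. By Theorem 5.5(a),

$$2s\ln(n/s)\le d(\kappa)\ln\big(25(s+1)\kappa\big)\le C\,d(\kappa)\ln(2s)\ln\kappa.$$

This proves the first lower bound. Theorem 5.5(b) yields

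$$s\ln\frac n{2s}\le d_+(\kappa)\ln(45\kappa)\le7d_+(\kappa)\ln\kappa.$$

Hence $\Phi\le2s+7d_+(\kappa)\le9d_+(\kappa)$.

For the upper bound, put

$$\ell:=\lfloor\sqrt{\ln s}\rfloor+1,\qquad H:=\ell s^{1/\ell},\qquad\Gamma:=16H\ln(16\ell).$$

We have $s^{1/\ell}\le\exp(\sqrt{\ln s})$ and $1+\ln4<3$. So both $\Gamma$ and $4^\ell H$ are at most $C\exp(3\sqrt{\ln s})$.

*Case 1: $\ln\kappa\le\Gamma$.* Theorem 6.2 with $\varepsilon=1$ gives $d_+(\kappa)\le Cs\ln(2n/s)\le C\Gamma\Phi$.

*Case 2: $\ln\kappa>\Gamma$.* Apply Theorem 6.3 with $N:=\lceil36H\ln n/\ln\kappa\rceil$. The resulting set satisfies

$$\ln\kappa(Y)\le\tfrac12\Gamma+\tfrac12\ln\kappa\le\ln\kappa.$$

Since $\ln s\le H\le\ln\kappa$, we have $Ns\le37H\Phi$. Hence $\dim Y\le74\cdot4^\ell H\Phi$.

The last assertion follows from Theorem 6.2 and the lower bound for $d_+(\max\{\kappa,2\})\le d_+(\kappa)$. ∎

## 7 Final Remarks

Among orthogonality reformulations with a compact convex auxiliary set, the one in [14] has the best modulus, and that modulus cannot be kept with fewer than $n-1$ auxiliary variables. Its convergence theorem needs only $s$ of them. Theorem 6.4 describes the range in between.

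Two gaps remain. We do not know whether the factor $\exp(3\sqrt{\ln s})$ can be replaced by a constant. We also do not know whether sets that are not of positive type can gain the factor $\ln(2s)$ that our lower bound leaves open.

Finally, the subspaces in Section 6 come from probabilistic arguments and generally lead to dense matrices $A$ in (3.1). Our results therefore concern the number of variables and the modulus, and make no claim about running time. Explicit sparse constructions would be the natural starting point for a numerical comparison.
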